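\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Universal Logarithmic Corrections for Matrix Contraction\\ and for Clustering in Random Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of independent random matrices with a positive Lyapunov exponent is reset whenever its norm reaches one. Wilkinson and Grant proposed this process as a model for the dense regions of a strange attractor. For an isotropic diffusion of $2\times2$ matrices they predicted that small norms follow a power law with a logarithmic correction, and they asked about other ensembles.

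We treat $d\times d$ matrices which have a density, whose norm and inverse norm have all moments, and which satisfy irreducibility and contraction conditions. Isotropy is not assumed. We prove that the stationary probability of a norm below $r$ is asymptotic to $Cr^\alpha(\ln 1/r)^\mu$, and that $\mu$ is determined by $\alpha$ and $d$. It takes the values $0,-\frac32,-4,\dots,-\frac12(d^2-1)$, jumps when $\alpha$ crosses $1,3,6,\dots,\frac12d(d-1)$, and has an intermediate value at each jump.

Away from the jumps we prove the same law for nonlinear dynamics. It gives the noise-averaged probability that sufficiently many trajectories lie within a distance $r$ of each other, for smooth, homogeneous, locally non-deterministic random diffeomorphisms of the torus satisfying corresponding moment and derivative conditions. We also find the limiting distribution of the principal axes of such a cluster.
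\end{abstract}

\section{Introduction}

Multiply independent positive random numbers whose logarithm has a positive mean, and start again whenever the product reaches one. A very small value requires a long run of small factors, and for light-tailed factors its stationary probability is a power law \cite{GPW}. Wilkinson and Grant \cite{WG} replaced the numbers by matrices. Let $g,g_1,g_2,\dots$ be independent, identically distributed, invertible $d\times d$ matrices, with $d\ge2$, and let $\|\cdot\|$ be the Frobenius norm. Given $0<\epsilon_0<1$, the \emph{matrix contraction process} is
\begin{equation}\label{process}
A_m=\begin{cases} g_mA_{m-1}&\text{if }\|g_mA_{m-1}\|<1,\\ \epsilon_0I/\sqrt d&\text{otherwise.}\end{cases}
\end{equation}
For an isotropic diffusion with $d=2$, asymptotic arguments and simulations in \cite{WG} indicate that the norm has a stationary density of order $\epsilon^\gamma(\ln1/\epsilon)^\mu$ near zero, with $\mu$ switching from $0$ to $-\frac32$ as a parameter varies.

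That work leaves two questions. The first, raised in its conclusions, is what happens for more general matrices. The second underlies its motivation. The matrices stand for the differential of a chaotic flow, and the reset stands for all of the nonlinear dynamics. Does a real attractor obey the same law, down to the logarithm? We answer both under the conditions below.

Write $G_m=g_m\cdots g_1$, and denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_{d+1}=0$. We assume the following.
\begin{itemize}
\item[(H1)] The matrix $g$ has a density. Every non-empty open set of matrices with positive determinant contains some $G_m$, $m\ge1$, with positive probability.
\item[(H2)] Both $\|g\|$ and $\|g^{-1}\|$ have moments of all orders.
\item[(H3)] The largest Lyapunov exponent of $G_m$ is positive.
\end{itemize}
For example, (H1) holds if the density is positive near the identity. We shall show that there is an $\alpha>0$ such that $\E\|G_m\|^{-p}$ tends to zero for $0<p<\alpha$ and to infinity for $p>\alpha$. It corresponds to $\gamma+1$. Let $k\le d$ be the largest integer with $k(k-1)/2\le\alpha$, and call $\alpha$ \emph{critical} if equality holds. Put
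\begin{equation}\label{mu}
b=\frac\alpha k+\frac{k-1}2,\qquad
\mu=\begin{cases}-(k^2-1)/2&\text{if $\alpha$ is not critical,}\\ -(k^2-k-1)/2&\text{if $\alpha$ is critical.}\end{cases}
\end{equation}
For $d=4$ this reads
\[
\begin{array}{c|ccccccc}
\alpha&(0,1)&1&(1,3)&3&(3,6)&6&(6,\infty)\\ \hline
\mu&0&-1/2&-3/2&-5/2&-4&-11/2&-15/2
\end{array}
\]
Every $\alpha>0$ can be obtained from any one ensemble by multiplying $g$ by a constant.

\begin{theorem}\label{T1}
Assume (H1)--(H3) and $\Prob(\sigma_1(g)<1)>0$. The process \eqref{process} has a unique stationary law on invertible matrices. Under this law, for some $0<C<\infty$,
\[
\Prob(\|A\|\le r)\sim C\,r^\alpha(\ln1/r)^\mu\qquad(r\to0).
\]
\end{theorem}

Now let $f,f_1,f_2,\dots$ be independent, identically distributed $C^\infty$ diffeomorphisms of $\mathbb T^d=\R^d/\mathbb Z^d$. Write $|B|$ for Lebesgue measure. We assume the following.
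\begin{itemize}
\item[(F1)] The law of $f(\cdot+a)-a$ does not depend on $a$. The variables $\sup\|(Df)^{-1}\|$ and $\sup\|D^jf\|$, $j\ge1$, have moments of all orders.
\item[(F2)] (Local non-determinism.) For all $\delta>0$ and $p<\infty$ there is a $C$ such that, for every Borel set $B$,
\[
\big\|\Prob\big(f(0)\in B\ \big|\ f(x),\ |x|\ge\delta\big)\big\|_{L^p}\le C|B|.
\]
\end{itemize}
Section \ref{white} verifies these for a class of white-in-time velocity fields, including a periodic version of the flow in \cite{WG}. By (F1), the measures $(f_1\circ\cdots\circ f_m)_*\mathrm{Leb}$ form a martingale. Their limit $\nu$ is the natural measure on the random attractor. Draw $x_0,\dots,x_n$ independently from $\nu$. The \emph{constellation} $Y$ is the $d\times n$ matrix whose columns are the shortest representatives of $x_i-x_0$. Probabilities involving $Y$ include the average over the maps.

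\begin{theorem}\label{T2}
Assume (F1) and (F2). Suppose that $g=Df(0)$ satisfies (H1) and (H3), and that its exponent $\alpha$ is not critical. For every integer $n>b$ there is a constant $0<C_n<\infty$ such that
\[
\Prob(\|Y\|\le r)\sim C_n\,r^\alpha(\ln1/r)^\mu\qquad(r\to0).
\]
Consequently, for every real $q\ge\lfloor b\rfloor+2$, the averaged R\'enyi correlation integral satisfies
\begin{equation}\label{renyi}
\E\int\nu(B(x,r))^{q-1}\,\nu(dx)\asymp r^\alpha(\ln1/r)^\mu .
\end{equation}
\end{theorem}

The integer $k$ has a geometric meaning: a tight constellation is asymptotically $k$-dimensional. Let $\Xi_k$ be Harish-Chandra's function for $k\times k$ matrices, defined in section \ref{gs}.

\begin{theorem}\label{T3}
Let $Y$ be the constellation of Theorem \ref{T2}, or the matrix $A$ of Theorem \ref{T1} with $\alpha$ not critical. Condition on $\|Y\|\le r$ and let $r\to0$. Then $\sigma_{k+1}(Y)/r\to0$ in probability, and $(\sigma_1(Y),\dots,\sigma_k(Y))/r$ converges in law. The limit has density proportional to
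\begin{equation}\label{shape}
\Xi_k(\operatorname{diag}y)\,(y_1\cdots y_k)^{\alpha/k-k}\prod_{i<j}(y_i^2-y_j^2),
\qquad y_1>\cdots>y_k>0,\quad |y|\le1 .
\end{equation}
\end{theorem}

Earlier rigorous work on random attractors includes the dimension formula of Ledrappier and Young \cite{LY} and the power-law estimates for two trajectories of Baxendale and Stroock \cite{BS}. Bec, Gaw\c edzki and Horvai \cite{BGH} predicted that the exponent in \eqref{renyi} is constant for large $q$, and located the transition for a planar isotropic flow. Shapes of three-point constellations were studied in \cite{WGtri}. For matrix products, a large deviation principle for the singular values is proved in \cite{Sert}, and a local limit theorem for the norm in \cite{GQX}. The sharp lower deviation estimates of \cite{XGL} concern negative moments of small order, and do not reach the transitions studied here.

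The number $(k^2-1)/2$ is the exponent in Bougerol's local limit theorem on $SL_k(\R)$ \cite{Bou}, and we use his combination of transfer operators with the spherical transform. Green functions in the isotropic Brownian case were estimated by Anker and Ji \cite{AJ}. To handle resets and nonlinear terms we develop a matrix version of Goldie's implicit renewal method \cite{Gol}, itself an approach to Kesten's theorem \cite{Kes}. The use of Landau's lemma to obtain a positive constant follows \cite{BDGHU}. The moment estimate for the attractor combines Yomdin's reparametrisations \cite{Yom,Gro} with a branching decomposition in the spirit of Falconer \cite{Fal}.

Section \ref{frames} determines $\alpha$. Sections \ref{general} and \ref{logsec} prove an asymptotic formula for stationary processes which are linear up to a quadratic error. Section \ref{flows} applies it to random flows, and section \ref{shapesec} gives the shape. Constants $C$ may change from line to line.

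\section{Evolution of a frame}\label{frames}

\subsection{Gram--Schmidt lengths and singular values}\label{gs}

Let $t_i(X)$ be the distance from the $i$th column of a matrix $X$ to the span of the preceding columns, and let $[X]$ be the flag formed by these spans. For $c\in\C^j$ write
\[
t(X)^{-c}=\prod_{i\le j}t_i(X)^{-c_i},\qquad \sigma(X)^{-c}=\prod_{i\le j}\sigma_i(X)^{-c_i},\qquad z_i=c_i+i-1 .
\]
The letters $c$ and $z$ will always be related in this way. We append zeros to $c$ when a longer vector is needed, and write $\one\cdot c=\sum c_i$. If $X$ has $n$ columns, put
\[
\phi_c(X)=\int_{O(n)}t(XO)^{-c}\,dO .
\]
This is a function of the singular values. For $X$ of rank $n$ it is the spherical function of $GL_n(\R)$, and by Harish-Chandra's theorem it is symmetric in $z_1,\dots,z_n$ \cite{FK,GV}. For real $c$,
\begin{equation}\label{lower}
\sigma(X)^{-c}\le C\phi_c(X).
\end{equation}
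Indeed, if $X$ is diagonal with decreasing entries and $O$ is near $I$, then $(t_1\cdots t_i)(XO)$ lies between $\frac12\sigma_1\cdots\sigma_i$ and $\sigma_1\cdots\sigma_i$ for each $i$.

Let $W$ be the upper left $k\times k$ block of a uniform element of $O(n)$, and let $D$ be an invertible $k\times k$ matrix. Then
\begin{equation}\label{beta}
\E\,t(DW)^{-c}=\E\,\phi_c(DW)=\mathcal B(z)\phi_c(D),\qquad
\mathcal B(z)=C\prod_{i=1}^k\frac{\Gamma((k-z_i)/2)}{\Gamma((n-z_i)/2)} .
\end{equation}
The expectations converge absolutely if all $\re z_i<k$. If $n=k$, then $\mathcal B=1$ and there is no restriction. To see \eqref{beta}, note that the law of $W$ is invariant under $O(k)$ on both sides, which gives the identities with $\mathcal B=\E\,t(W)^{-c}$. The Gram--Schmidt decomposition of a Gaussian $n\times k$ matrix shows that the products of the $t_i(W)$ with independent $\chi_{n-i+1}$ variables are independent $\chi_{k-i+1}$ variables. This gives $\mathcal B$.

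Put $c(s)=(s,s-1,\dots,s-k+1)$, so that $z=s\one$. For $k\times k$ matrices define $\Xi_k=\phi_{c((k-1)/2)}$. Then
\begin{equation}\label{Xi}
\phi_{c(s)}(D)=|\det D|^{(k-1)/2-s}\,\Xi_k(D).
\end{equation}
Harish-Chandra's estimate \cite{GV} bounds $\Xi_k(D)$ by $\sigma(D)^{-c((k-1)/2)}$ times a polynomial in $\ln(\sigma_1/\sigma_k)$. Suppose that $X$ has $n$ columns and rank at least $k$, and let $D=\operatorname{diag}(\sigma_1(X),\dots,\sigma_k(X))$. For $s\ge k-1$, with $s<k$ if $n>k$, and for every $\eta>0$, we obtain
\begin{equation}\label{upper}
\phi_{c(s)}(X)\le \E\,t(DW)^{-c(s)}\le C\,\sigma(X)^{-c(s)}(\sigma_1/\sigma_k)^\eta .
\end{equation}
The first inequality holds because deleting rows cannot increase any $t_i$.

\subsection{The transfer operator}

Represent a complete flag in $\R^d$ by an orthonormal frame $\xi$. On continuous functions of the flag define
\[
P_cF(\xi)=\E\big(t(g\xi)^{-c}F[g\xi]\big),\qquad c\in\C^d .
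\]
By (H2), $P_c$ is an entire function of $c$. Since $t_i(gX)=t_i(g\xi)t_i(X)$ when $\xi$ represents $[X]$,
\begin{equation}\label{cocycle}
\E\big(t(G_mX)^{-c}F[G_mX]\big)=t(X)^{-c}P_c^mF[X].
\end{equation}
If $c\in\C^j$, then $P_c$ preserves functions of the first $j$ subspaces of the flag.

\begin{lemma}\label{spectral}
Assume (H1) and (H2), and let $c,u\in\R^d$. The operator $P_c$ is compact. It has a simple, strictly dominant eigenvalue $e^{\Lambda(c)}$ with a strictly positive eigenfunction $F_c$. The function $\Lambda$ is real analytic, has a positive definite Hessian, and is symmetric in $z_1,\dots,z_d$. For $u\ne0$ the spectral radius of $P_{c+\ii u}$ is less than $e^{\Lambda(c)}$, and $\|P_{c+\ii u}\|\to0$ as $|u|\to\infty$, locally uniformly in $c$.
\end{lemma}

\begin{proof}
Suppose first that the density is smooth with compact support. In Gram--Schmidt coordinates for $g\xi$, the operator has a continuous kernel, which is the Fourier--Laplace transform of a smooth compactly supported function of the $\ln t_i$. This gives compactness and decay in $u$. Both extend to the general case on approximating the density in $L^1$, weighted by a large power of $\|g\|+\|g^{-1}\|$.

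The Krein--Rutman theorem gives $F_c\ge0$, and (H1) makes it strictly positive. Suppose that $P_{c+\ii u}(hF_c)=e^{\Lambda(c)+\ii\theta}hF_c$ with $h\ne0$. By the maximum principle and (H1), $|h|$ is constant. Equality in the triangle inequality then gives
\[
t(G\xi)^{-\ii u}\,h[G\xi]/h(\xi)=e^{\ii m\theta}
\]
for $G$ in the support of $G_m$. By (H1) the left side is independent of $\xi$ for every $G$ of positive determinant. It is therefore a character, and equals one on $SL_d(\R)$. Rotations show that $h$ is constant, and diagonal matrices show that all the $u_i$ are equal. Then $|\det g|^{-\ii u_1}=e^{\ii\theta}$ almost surely. As $g$ has a density, $u=0$ and $e^{\ii\theta}=1$. There is no Jordan block, because $e^{-\Lambda(c)}P_c$ is conjugate to a Markov operator.

Analyticity follows by perturbation theory. The Hessian in a direction $u$ is the asymptotic variance of $\sum u_i\ln t_i(g\xi)$ for this Markov chain. It vanishes only if that cocycle is a constant plus a coboundary \cite{HH}. In that case $P_{c+\ii u}$ has spectral radius $e^{\Lambda(c)}$, so $u=0$. Finally, $\E\phi_c(G_m)=\int P_c^m1\,d\xi\asymp e^{m\Lambda(c)}$, so $\Lambda$ inherits the symmetry of $\phi_c$.
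\end{proof}

This symmetry holds without isotropy, and it is the reason that $\mu$ is universal. We also record that, by \eqref{lower},
\begin{equation}\label{linmom}
\E\,\sigma(G_m)^{-c}\le Ce^{m\Lambda(c)} .
\end{equation}

\subsection{Locating the saddle point}

Let $\bar c(s)\in\R^d$ have entries $\max(s-i+1,0)$. We have $\Lambda(0)=0$, and $-\partial_1\Lambda(0)$ is the largest Lyapunov exponent. Hence $\Lambda(\bar c(s))<0$ for small $s>0$. It is positive for large $s$, since $\Prob(\|G_m\|\le\frac12)>0$ for some $m$. Let $b$ be its first positive zero, and put
\[
k=\min(d,\lfloor b\rfloor+1),\qquad c^*=\bar c(b)=c(b),\qquad \alpha=\one\cdot c^*=kb-\tfrac12k(k-1).
\]
These numbers are related as in \eqref{mu}. The critical case is $b=k-1$, which forces $k\ge2$. Also $b<k$ whenever $k<d$.

The $z$ coordinates of $c^*$ are $(b,\dots,b,k,\dots,d-1)$. By symmetry, for small $\zeta\in\C^k$,
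\begin{equation}\label{taylor}
\Lambda(c^*+\zeta)=v\,\one\cdot\zeta+\tfrac12\mathcal Q(\zeta)+O(|\zeta|^3),
\end{equation}
where $\mathcal Q$ is a permutation-invariant quadratic form, positive definite on $\R^k$. Strict convexity gives $0=\Lambda(0)>-v\alpha$, so $v>0$. If $k<d$, comparison with the point obtained by exchanging $z_k=b$ and $z_{k+1}=k$ gives
\begin{equation}\label{gap}
v':=\partial_{k+1}\Lambda(c^*)>v .
\end{equation}
The argument for $v>0$ applies at any positive zero, so there is only one. Rescaling $g$ adds a multiple of $\one\cdot c$ to $\Lambda$, and can therefore place this zero anywhere.

We check that $\alpha$ has the property stated in the introduction. If $0<p<\alpha$, then $p=\one\cdot\bar c(s)$ for some $s<b$. Since $\|G\|^{-p}\le t(G)^{-\bar c(s)}$, the moment $\E\|G_m\|^{-p}$ decays exponentially. If $p>\alpha$, take a small $\theta>0$ and define $c'\in\R^k$ by
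\[
\sigma^{-c^*}(\sigma_1/\sigma_k)^\theta=(\sigma_1^{-p})^\theta(\sigma^{-c'})^{1-\theta}.
\]
Then $c'-c^*=O(\theta)$ and $\one\cdot(c'-c^*)=-\theta(p-\alpha)/(1-\theta)$, so $\Lambda(c')<0$. Evaluated at $G_m$, the left side has expectation bounded below, by \eqref{upper} and $\E\phi_{c^*}(G_m)\asymp1$. H\"older's inequality and \eqref{linmom} give
\begin{equation}\label{blow}
\E\|G_m\|^{-p}\to\infty\qquad(p>\alpha).
\end{equation}

\section{Contraction with a quadratic error}\label{general}

\subsection{A general criterion}

\begin{theorem}\label{T4}
Assume (H1)--(H3). Let $Y_0,Y_1,\dots$ be bounded random $d\times n$ matrices with a common law. Let $N_m\ge1$ have moments of all orders, with the pairs $(g_m,N_m)$ independent, identically distributed and independent of $Y_0$. Suppose that
\begin{itemize}
\item[(R1)] $\|Y_m-g_mY_{m-1}\|\le N_m\|Y_{m-1}\|^2$ and $\|Y_{m-1}\|\le N_m\|Y_m\|$;
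\item[(R2)] $Y_0$ has rank at least $k$, and $\E\,\sigma(Y_0)^{-c}<\infty$ for every $c\in\R^k$ near $c^*$ with $\Lambda(c)<0$;
\item[(R3)] $\Prob(\|Y_0\|\le r)>0$ for every $r>0$.
\end{itemize}
Then $\Prob(\|Y_0\|\le r)\sim Cr^\alpha(\ln1/r)^\mu$ with $0<C<\infty$. If $\alpha$ is not critical, the conclusions of Theorem \ref{T3} hold for $Y_0$.
\end{theorem}

\begin{proof}[Deduction of Theorem \ref{T1}]
Let $A_*=\epsilon_0I/\sqrt d$. The time $\tau$ between resets has an exponential tail, since $\E\|G_m\|^{-p}$ decays exponentially for $p<\alpha$. A reset occurs almost surely from any invertible starting point. The unique stationary law is therefore
\[
\frac1{\E\tau}\sum_{m\ge0}\Prob(G_mA_*\in\cdot\,,\ m<\tau).
\]
Now (R2) follows from \eqref{linmom}, and (R3) from $\Prob(\sigma_1(g)<1)>0$. At a reset $\|gA\|\ge1$, so $\|A_*-gA\|\le2\|gA\|^2$. Thus (R1) holds with $N=2\|g\|^2+\|g^{-1}\|+1/\epsilon_0$.
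\end{proof}

The proof of Theorem \ref{T4} occupies the rest of this section and sections \ref{logsec} and \ref{shapesec}.

\subsection{Reduction to $k$ columns}

Write $Y,Y',g,N$ for $Y_0,Y_1,g_1,N_1$. After rescaling and enlarging $N$, assume that $\|Y\|\le1$ and $\|g^{\pm1}\|\le N$. We make two further changes, which preserve the non-zero singular values.

First we arrange that $n-k$ is even. If $k<d$, append zero columns to make $n-k$ even and positive. If $k=d$, replace $Y$ by $(YY^\top)^{1/2}$ and $Y'$ by $(Y'Y'^\top)^{1/2}O'$, where the orthogonal matrix $O'$ is defined by $g(YY^\top)^{1/2}=(gYY^\top g^\top)^{1/2}O'$. Then $n=k$. The inequality of Araki and Yamagami \cite{AY},
\[
\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|\le\sqrt2\,\|A-B\|,
\]
shows that (R1) persists with $\sqrt2N$ in place of $N$.

Second, multiply $Y$ and $Y'$ on the right by the same independent uniform element of $O(n)$. They now have the same law, their joint law is invariant under $O(n)$, and $(g,N)$ is still independent of $Y$.

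Let $X$ consist of the first $k$ columns of $Y$. Let $X^\circ$ be its projection onto the span of the leading $k$ eigenvectors of $YY^\top$, chosen measurably. Given $YY^\top$, the matrix $X^\circ$ has the law of $DW$ up to an isometry on the left, where $D=\operatorname{diag}(\sigma_1(Y),\dots,\sigma_k(Y))$. Also $\|X-X^\circ\|\le C\sigma_{k+1}(Y)$. Define a size, a measure of degeneracy and a weight by
\[
\ell=\|Y\|\le1,\qquad \kappa=\frac{\ell^k}{(t_1\cdots t_k)(X^\circ)}\ge1,\qquad w=t(X^\circ)^{-c^*}.
\]
Primes denote the same functions of $Y'$. Note that $\|Y'-gY\|\le N^3\ell'^2$. We have $\ell/\kappa\le t_i(X^\circ)\le t_i(X)\le\ell$. Hence, for $Z=X$ or $X^\circ$ and real $c$ with $\sum|c_i-c_i^*|\le\eta$,
\begin{equation}\label{basic}
\sigma_k(Z)\ge\ell/\kappa,\qquad t(Z)^{-c}\le w(\kappa/\ell)^\eta,\qquad \ell^{-\alpha}\le w\le(\kappa/\ell)^\alpha .
\end{equation}

\begin{lemma}\label{moments}
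(a) For each $A\ge0$ and all sufficiently small $\delta>0$, the variable $w\kappa^{A\delta}\ell^\delta$ belongs to $L^p$ for some $p>1$.

(b) There are $\eta,\delta\in(0,1)$ such that $\E\big[w(\kappa/\ell)^\eta(\kappa\sigma_{k+1}(Y)/\ell)^\delta\big]<\infty$.
\end{lemma}

By H\"older's inequality, the variable in (a) and its primed version remain integrable after multiplication by any power of $N$.

\begin{proof}
(a) The variable equals $t(X^\circ)^{-c(b+A\delta)}\ell^{(kA+1)\delta}$. By \eqref{upper} with $\eta=\delta$, its conditional expectation given $YY^\top$ is at most $C\sigma(Y)^{-c}$, where $c-c^*=O(\delta)$ and $\one\cdot(c-c^*)=-\delta$. For small $\delta$, \eqref{taylor} gives $\Lambda(c)<0$, so (R2) gives integrability. By \eqref{basic}, the $p$th power is at most $w\kappa^{(A+1)\delta}\ell^{\delta/2}$ when $p$ is close to one. This has the form just treated.

(b) We may assume $k<d$. Using \eqref{gap}, fix $0<\epsilon<1$ with $(1+\epsilon)v<v'$. For small $\delta>0$, the vector
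\[
c=\big(c(b+(1+\epsilon)\delta/k),\,-\delta\big)\in\R^{k+1}
\]
has $\lambda:=e^{\Lambda(c)/2}<1$. Put $J(Y)=t(Y)^{-c}F_c[Y]$, with $J=0$ if $t_{k+1}=0$. By \eqref{cocycle}, $\E(J(gY)\mid Y)=\lambda^2J(Y)$.

Let $Z,Z'$ be the first $k+1$ columns of $Y,Y'$. If $\|Y'-gY\|<\theta\sigma_{k+1}(Z')$, then $gZ=(I+E)Z'$ with $\sigma_1(E)\le\theta$. For a small enough constant $\theta$, continuity and positivity of $F_c$ then give $J(Y')\le\lambda^{-1}J(gY)$. Otherwise
\[
t_{k+1}(Y')\le\kappa'\sigma_{k+1}(Z')\le\kappa'N^3\ell'^2/\theta,
\]
and so $J(Y')\le\mathcal E:=CN^3w'\kappa'^{3\delta}\ell'^{(1-\epsilon)\delta}$. This is integrable by (a). Stationarity and Jensen's inequality give, for every $K>0$,
\[
\E\min(J(Y),K)\le\E\min(\lambda J(Y),K)+\E\mathcal E .
\]
Subtract the first term on the right and let $K\to\infty$. Fatou's lemma gives $(1-\lambda)\E J(Y)\le\E\mathcal E$.

By \eqref{lower}, $\E\,\sigma(Y)^{-c}<\infty$. By \eqref{upper} with $\eta=\delta/k$, it follows that $w\ell^{-\epsilon\delta}(\sigma_{k+1}/\ell)^\delta$ is integrable. So is $w\kappa^{2\delta}\ell^{\epsilon\delta/2}$, by (a). Their geometric mean dominates $w(\kappa/\ell)^{\epsilon\delta/4}(\kappa\sigma_{k+1}/\ell)^{\delta/2}$, which proves (b).
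\end{proof}

Since $w\ge\ell^{-\alpha}$, part (b) implies that for each $\theta>0$
\begin{equation}\label{flat}
\Prob(\ell\le r,\ \sigma_{k+1}(Y)\ge\theta r)=O(r^{\alpha+\eta}).
\end{equation}

\subsection{The source term}

The difference between the true step and the linear step acts as a source for the linear evolution. We show that its transform converges on both sides of $c^*$. Let $\|F\|_\rho$ be the $\rho$-H\"older norm of a function of the first $k$ subspaces of a flag.

\begin{lemma}\label{source}
For each $0<\rho\le1$, the expectations
\[
\mathcal S_c(F)=\E\big(t(X')^{-c}F[X']-t(gX)^{-c}F[gX]\big),\qquad
\mathcal R_c=\E\big(t(X^\circ)^{-c}-t(X)^{-c}\big)
\]
are holomorphic in $c\in\C^k$ for $\re c$ near $c^*$. The $L^1$ norms of the integrands are at most $C(1+|c|)\|F\|_\rho$ and $C(1+|c|)$ respectively.
\end{lemma}

\begin{proof}
For $d\times k$ matrices $Z_1,Z_2$ of rank $k$, and bounded $\re c$,
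\begin{multline*}
\big|t(Z_1)^{-c}F[Z_1]-t(Z_2)^{-c}F[Z_2]\big|\\
\le C(1+|c|)\|F\|_\rho\sum_{j=1,2}t(Z_j)^{-\re c}\min\Big(1,\frac{\|Z_1-Z_2\|}{\sigma_k(Z_j)}\Big)^\rho .
\end{multline*}
This is immediate if both ratios exceed $\frac12$. If one of them is $\theta\le\frac12$, the matrices differ by a left factor $I+E$ with $\sigma_1(E)\le\theta$. That factor changes the flag and each $\ln t_i$ by $O(\theta)$, which proves the inequality.

For $\mathcal S_c$ the ratios are at most $N^3\kappa'\ell'$ and $N^2\kappa\ell$. Use \eqref{basic} and $\min(1,x)^\rho\le x^{2\eta}$, with $\eta$ small. The two summands are at most $N^Cw'\kappa'^{3\eta}\ell'^\eta$ and $N^Cw\kappa^{3\eta}\ell^\eta$, which are integrable by Lemma \ref{moments}(a). For $\mathcal R_c$ take $F=1$ and $\rho=1$. The ratios are at most $C\kappa\sigma_{k+1}(Y)/\ell$, so Lemma \ref{moments}(b) applies. These bounds also give holomorphy.
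\end{proof}

\section{The logarithmic factor}\label{logsec}

\subsection{Transforming the renewal sum}

We use test functions $\psi(H)$ which depend only on the eigenvalues of a positive definite $k\times k$ matrix $H$. We allow $\psi=e^{-\tr H}$ and, if $\alpha$ is not critical, all smooth $\psi$ of compact support. Abbreviate $\psi(Z^\top Z)$ to $\psi\{Z\}$. For $Z$ with $k$ independent columns, the spherical inversion formula \cite[chapter XIV]{FK} reads
\begin{equation}\label{inversion}
\psi\{Z\}=\int_{\R^k}\hat\psi(z)\phi_c(Z)\Pi(u)\,du,\qquad z=s\one+\ii u,\quad s>k-1,
\end{equation}
where
\[
\Pi(u)=\prod_{i<j}(u_i-u_j)\tanh\frac{\pi(u_i-u_j)}2,\qquad
\hat\psi(z)=C\int\psi(H)\phi_{\check c}(H^{1/2})\frac{dH}{(\det H)^{(k+1)/2}},
\]
and $\check z_i=k-1-z_i$. For compactly supported $\psi$ the transform is entire and decays rapidly in $u$. For $\psi=e^{-\tr H}$ it is a positive multiple of $\prod_i\Gamma((z_i-k+1)/2)$. (To obtain \eqref{inversion} in this case, apply the usual formula to $(\det H)^a\psi$ with $a$ large, and move the contour.)

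Because $n-k$ is even, $1/\mathcal B(z)$ is a symmetric polynomial, and it is positive at $b\one$. Every symmetric polynomial is the eigenvalue on $\phi_c$ of an invariant differential operator in $H$ with polynomial coefficients \cite{FK}. Applying this operator to $\psi$ gives a function $\Psi$ which satisfies \eqref{inversion} with $\hat\Psi=\hat\psi/\mathcal B$. It is bounded and tends to zero as $\tr H\to\infty$. By \eqref{beta}, $\E\psi\{D/r\}=\E\Psi\{X^\circ/r\}$. Use \eqref{inversion} with $s$ slightly above $b$, the right invariance of $(X,X^\circ)$, and the bound for $\mathcal R_c$. This gives, for some $\eta>0$,
\begin{equation}\label{reduce}
\E\psi\{D/r\}=\E\Psi\{X/r\}+O(r^{\alpha+\eta}).
\end{equation}

Let $\tilde G_m$ be an independent copy of $G_m$. Since $\Lambda(p,0,\dots,0)<0$ for small $p>0$, we have $\|\tilde G_mX\|\to\infty$ in probability. As $X'$ has the law of $X$, telescoping gives
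\[
\E\Psi\{X/r\}=\sum_{m\ge0}I_m,\qquad I_m=\E\big(\Psi\{\tilde G_mX'/r\}-\Psi\{\tilde G_mgX/r\}\big).
\]
Put $T=\ln(1/r)$. Insert \eqref{inversion} and average first over $\tilde G_m$, using \eqref{cocycle}. The average over $O(k)$ in $\phi_c$ can be dropped by right invariance. For small $h>0$ we get
\begin{equation}\label{Im}
I_m=r^\alpha\int_{\R^k}e^{-T\one\cdot\zeta}\,\hat\Psi(b\one+\zeta)\,\mathcal S_c(P_c^m1)\,\Pi(u)\,du,
\qquad c=c^*+\zeta,\quad\zeta=h\one+\ii u .
\end{equation}
Fubini's theorem is justified by Lemma \ref{source}, because (H2) bounds the Lipschitz norm of $P_c^m1$ by $C^{m+1}(1+|c|)$.

We claim that there are small $a,\delta_0,h_0>0$ and a function $\mathcal K$, holomorphic near zero, such that
\begin{equation}\label{split}
\mathcal S_c(P_c^m1)=e^{m\Lambda(c)}\mathcal K(\zeta)\,1_{\{|u|\le\delta_0\}}+O\big((1+|u|)^2e^{-am}\big)
\end{equation}
whenever all $|\re\zeta_i|\le h_0$, where $u=\operatorname{Im}\zeta$. Indeed, by Lemma \ref{spectral}, successive terms of $e^{-m\Lambda(c)}P_c^m1$ differ by an exponentially small amount in the supremum norm, uniformly for small $\zeta$. For $|u|\ge\delta_0$ and small $h_0$, the function $P_c^m1$ is itself uniformly exponentially small. The inequality $\|F\|_\rho\le C\|F\|_\infty^{1-\rho}\|F\|_1^\rho$, in which $\|F\|_1$ is the Lipschitz norm, transfers both statements to $\|\cdot\|_\rho$ for small $\rho$, at the cost of a factor $1+|u|$. Apply Lemma \ref{source} with this $\rho$, and reduce $h_0$. This proves \eqref{split} with $\mathcal K(\zeta)=\lim_me^{-m\Lambda(c)}\mathcal S_c(P_c^m1)$.

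\subsection{Evaluating the sum}

Let $\chi=1$ if $\alpha$ is critical and $\chi=0$ otherwise. Near zero,
\[
\hat\Psi(b\one+\zeta)=(\zeta_1\cdots\zeta_k)^{-\chi}\big(a_\psi+O(|\zeta|)\big).
\]
If $\chi=0$, then $a_\psi=\hat\psi(b\one)/\mathcal B(b\one)$. In both cases $a_\psi>0$ for $\psi=e^{-\tr H}$. Put $x_m=(T-mv)/\sqrt m$. We first show that
\begin{equation}\label{dom}
|I_m|\le Cr^\alpha m^{-(k^2-\chi k)/2}e^{-h_0|x_m|}\qquad(m\ge1).
\end{equation}
Take $h=\pm h_0/\sqrt m$, with the sign of $x_m$. For $|u|\le\delta_0$, \eqref{taylor} gives
\[
\re\big(m\Lambda(c)-T\one\cdot\zeta\big)\le-kh_0|x_m|+C-m|u|^2/C .
\]
The factor $\Pi$ vanishes to order $k(k-1)$ at zero, and $|\zeta_i|^{-1}\le C\sqrt m$. So the main term of \eqref{split} contributes at most the right side of \eqref{dom}. The remainder contributes at most $Cr^\alpha m^{k/2}e^{-am+C\sqrt m}e^{-h_0|x_m|}$, which is smaller.

This proves \eqref{dom} except when $\chi=1$ and $x_m<0$. In that case the contour has to cross the poles $\zeta_j=0$. Move the variables one at a time. This is allowed because $\Pi$ is holomorphic while $|\re(\zeta_i-\zeta_j)|<1$. In the residue at $\zeta_j=0$, the function $\Pi$ supplies a factor $\prod_{i\ne j}\zeta_i^2$, which removes the other poles. The remaining $k-1$ contours can then all be moved to real part $-h_0/\sqrt m$. The integrand of the residue vanishes to order $(k-1)^2$. The preceding estimate therefore bounds it by $Cr^\alpha m^{-k(k-1)/2}e^{-(k-1)h_0|x_m|}$. Since $k\ge2$, \eqref{dom} follows.

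Next let $m\to\infty$ with $x_m\to x$. Take $h=1/\sqrt m$ and replace $\zeta$ by $\zeta/\sqrt m$. By dominated convergence, $r^{-\alpha}m^{(k^2-\chi k)/2}I_m$ tends to a fixed positive multiple of $a_\psi\mathcal K(0)\mathcal J(x)$, where
\[
\mathcal J(x)=\int_{\R^k}e^{-x\one\cdot\zeta+\mathcal Q(\zeta)/2}(\zeta_1\cdots\zeta_k)^{-\chi}\prod_{i<j}(u_i-u_j)^2\,du,\qquad\zeta=\one+\ii u .
\]
By Weyl's integration formula this is an integral over $Z=I+\ii U$, with $U$ a Hermitian $k\times k$ matrix. The form $\mathcal Q$ extends to a positive definite combination of $\tr U^2$ and $(\tr U)^2$. Let $p_{\mathcal Q}$ be the centred Gaussian density on Hermitian matrices with this covariance. Fourier inversion and the identity $(\det Z)^{-1}=\pi^{-k}\int_{\C^k}e^{-y^*Zy}dy$ give, with $C>0$,
\[
\mathcal J(x)=C\,p_{\mathcal Q}(xI)\quad(\chi=0),\qquad
\mathcal J(x)=C\int_{\C^k}p_{\mathcal Q}(xI+yy^*)\,dy\quad(\chi=1).
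\]
Thus $\mathcal J$ is positive and integrable, using $k\ge2$ in the second case.

The term $I_0$ is $O(r^{\alpha+kh_0})$. By \eqref{dom}, the terms with $m\le T/(2v)$ or $m\ge2T/v$ are negligible. The others form a dominated Riemann sum, in which $m\sim T/v$ and the $x_m$ have spacing asymptotic to $v/\sqrt m$ on bounded intervals. Since $\frac12-\frac12(k^2-\chi k)=\mu$, \eqref{reduce} gives
\begin{equation}\label{main}
\E\psi\{D/r\}=r^\alpha T^\mu\big(C_*a_\psi\mathcal K(0)+o(1)\big),
\end{equation}
where $C_*>0$ does not depend on $\psi$. In particular $\mathcal K(0)\ge0$.

\subsection{The coefficient does not vanish}

Suppose that $\mathcal K(0)=0$. The function $M(s)=\E\,t(X)^{-c(s)}$ is the Laplace transform of a positive measure in the variable $\ln(t_1\cdots t_k)\le0$. For $s<b$ it is at most $\E[w\ell^{k(b-s)}]$, which is finite. For $s$ slightly below $b$ we have $\Lambda(c(s))<0$, so telescoping and \eqref{split} give
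\[
M(s)=\sum_{m\ge0}\mathcal S_{c(s)}(P_{c(s)}^m1)=\frac{\mathcal K((s-b)\one)}{1-e^{\Lambda(c(s))}}+M_1(s),
\]
with $M_1$ holomorphic near $b$. The denominator has a simple zero, so $M$ continues holomorphically across $b$. Landau's lemma says that the Laplace transform of a positive measure is singular at its abscissa of convergence \cite{Wid}. Hence $M(s)<\infty$ for some $s>b$. It follows that $\E\|Y_0\|^{-p}<\infty$ for some $p>\alpha$.

Return to the original sequence $Y_m$. By \eqref{blow} and monotone convergence, there are $L$ and $K$ such that the event
\[
\Omega=\{\|G_L\|\le\tfrac12,\ \text{and } N_j,\|g_j^{\pm1}\|\le K\text{ for }j\le L\}
\]
satisfies $\E(\|G_L\|^{-p};\Omega)>2^{p+1}$. On $\Omega$, (R1) gives $\|Y_L-G_LY_0\|\le C\|Y_0\|^2$, and $\|G_L\|\ge K^{-L}$. So there is an $r_0>0$ such that, on $\Omega\cap\{\|Y_0\|\le r_0\}$,
\[
\|Y_L\|\le2\|G_L\|\,\|Y_0\|\le r_0 .
\]
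By stationarity and independence, $\E(\|Y_0\|^{-p};\|Y_0\|\le r_0)$ is at least twice itself. It is finite, and positive by (R3). This contradiction proves that $\mathcal K(0)>0$.

Taking $\psi=e^{-\tr H}$ in \eqref{main} shows that the Laplace transform of $\|D\|^2$ is regularly varying at infinity. Karamata's Tauberian theorem \cite[section XIII.5]{Fel} gives $\Prob(\|D\|\le r)\sim Cr^\alpha T^\mu$. Finally,
\[
\|D\|^2\le\ell^2\le\min\big(d\|D\|^2,\ \|D\|^2+d\sigma_{k+1}(Y)^2\big),
\]
so \eqref{flat} allows us to replace $\|D\|$ by $\ell$. This proves the first assertion of Theorem \ref{T4}.

\section{Random flows}\label{flows}

\subsection{Constellations and slabs}

The law of $(x_0,\dots,x_n)$ is stationary when the points are moved by further independent copies of $f$. Let $Y_m$ be the resulting constellations, and let $g_m$ be the derivative of the $m$th map at the current position of $x_0$. Taylor's theorem gives (R1) with
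\[
N=C\big(1+\sup\|Df\|+\sup\|D^2f\|+\sup\|(Df)^{-1}\|\big)^2 .
\]
The square allows for a change of shortest representative, which can occur only at separations of at least $1/(2\sup\|Df\|)$. The independence required in Theorem \ref{T4} follows from (F1). Condition (R3) holds because $\nu$ charges arbitrarily small cubes.

The difficulty is (R2), since folding may flatten a constellation in a way that the linear dynamics does not describe.

\begin{proposition}\label{apriori}
Assume (F1) and (F2), and that $Df(0)$ satisfies (H1). If $c\in\R^k$ satisfies $\Lambda(c)<0$ and $k-1<z_i<n$ for all $i$, then $\E\,\sigma(Y)^{-c}<\infty$.
\end{proposition}

Under the hypotheses of Theorem \ref{T2} we have $k-1<b<n$. The proposition then gives (R2), including the rank condition, since $c_k>0$. The first assertion of Theorem \ref{T2} follows. So does \eqref{renyi} for integer $q=n+1$, and hence for the stated real $q$ by monotonicity.

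To prove the proposition, give the upper triangular $k\times k$ matrices $U$ with positive diagonal the measure $\prod_iU_{ii}^{z_i-k}\prod_{i\le j}dU_{ij}$. This is $t(U)^c$ times left Haar measure. Let $\omega$ be the induced measure on the $k\times d$ matrices $M=(\xi U)^\top$, where $\xi$ is a uniform orthonormal $k$-frame. Left invariance shows that, for a non-negative function $\Theta$ of the singular values and a matrix $A$ with $d$ rows and rank at least $k$,
\begin{equation}\label{omega}
\int\Theta(MA)\,\omega(dM)=C_\Theta\,\phi_c(A^\top),
\end{equation}
where $C_\Theta$ is the integral of $\Theta(U)$.

We need two choices of $\Theta$. For the indicator of $\{\|A\|\le1\}$, the constant is finite because $z_i>k-1$. By monotonicity the formula also holds when the rank is less than $k$, with both sides infinite. The second choice is $V^{-n'}$, where
\[
V(A)=\prod_i\max(1,\sigma_i(A)),\qquad n'>\max_iz_i .
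\]
Here too the constant is finite. Indeed $V(U)^{-n'}\asymp\det(I+UU^\top)^{-n'/2}=\E e^{-\|U'U\|^2/2}$, where $U'$ is the triangular factor of a Wishart matrix with $n'$ degrees of freedom. Integrating over $U$ gives $C\,\E\,t(U')^{-c}$. The $t_i(U')$ are independent $\chi_{n'-i+1}$ variables, so this is finite when $z_i<n'$.

For $a\in\R^k$, let the slab $S_{M,a}$ be the image in $\mathbb T^d$ of $\{y\in[-1,2)^d:|My-a|\le2\}$. Represent $x_0$ in $[0,1)^d$. If $\|MY\|\le1$, then all $n+1$ points lie in $S_{M,a}$ whenever $|a-Mx_0|\le1$. With $q=n+1$, \eqref{lower} and \eqref{omega} therefore give
\begin{equation}\label{slabs}
\E\,\sigma(Y)^{-c}\le C\iint\E\,\nu(S_{M,a})^q\,da\,\omega(dM).
\end{equation}

\subsection{From mass to volume}

Fix an integer $L$. Group the maps defining $\nu$ into consecutive blocks $F_1,F_2,\dots$ of length $L$, and put $\Phi_j=F_1\circ\cdots\circ F_j$. Divide the torus into cubes $Q$ of side $\delta$, where $1/\delta$ is a large even integer. Define partitions by
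\[
\mathcal C_0=\{\mathbb T^d\},\qquad\mathcal C_j=\{Q\cap F_j^{-1}E:\ E\in\mathcal C_{j-1},\ Q\text{ a cube}\}.
\]

\begin{lemma}\label{tree}
There is a constant $C$, depending on $L$ and $\delta$, such that for every Borel set $S$
\[
\E\,\nu(S)^q\le C\sum_{j\ge0}2^{dqj}\,\E\sum_{E\in\mathcal C_j}|E\cap\Phi_j^{-1}S|^q .
\]
\end{lemma}

\begin{proof}
Fix $m$, and let $\nu_j=(F_{j+1}\circ\cdots\circ F_m)_*\mathrm{Leb}$. For a fixed set $B$ and $j<m$,
\[
\nu_j(B)=\sum_QX_Q,\qquad X_Q=\nu_{j+1}(Q\cap F_{j+1}^{-1}B).
\]
Colour the cubes with $2^d$ colours so that distinct cubes of one colour are at least $\delta$ apart. For two such cubes we claim that
\begin{equation}\label{cross}
\E(X_Q^{q-1}X_{Q'})\le C|B|\,(\E X_Q^q)^{1-1/q}.
\end{equation}
Write $F_{j+1}=h\circ f$, where $f$ is the map applied first. Let $\E'$ denote expectation given $h$ and $\nu_{j+1}$. For $y\in Q'$, the variable $X_Q$ depends on $f$ only at distance at least $\delta$ from $y$. So (F1), (F2) and H\"older's inequality give
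\[
\E'\big(X_Q^{q-1}1_{\{f(y)\in h^{-1}B\}}\big)\le C|h^{-1}B|\,(\E'X_Q^q)^{1-1/q}.
\]
Integrate over $y\in Q'$ against $\nu_{j+1}$. Since $|h^{-1}B|\le|B|\sup|\det Dh|^{-1}$, a second use of H\"older's inequality proves \eqref{cross}.

Splitting $\sum X_Q$ into colours costs a factor $2^{d(q-1)}$ in the $q$th power. Within one colour,
\[
\Big(\sum X_Q\Big)^q\le\sum X_Q^q+C\sum_{Q\ne Q'}X_Q^{q-1}X_{Q'} .
\]
By \eqref{cross} and Young's inequality,
\[
\E\,\nu_j(B)^q\le2^{dq}\sum_Q\E X_Q^q+C|B|^q .
\]
Apply this, conditionally on $F_1,\dots,F_j$, to each $B=E\cap\Phi_j^{-1}S$ with $E\in\mathcal C_j$. Iterate from $j=0$ until reaching $\nu_m=\mathrm{Leb}$. This gives the stated bound for $\nu_0(S)=\E(\nu(S)\mid F_1,\dots,F_m)$, which converges to $\nu(S)$ as $m\to\infty$.
\end{proof}

\subsection{Controlling the folds}

We use the Yomdin--Gromov reparametrisation lemma \cite{Yom,Gro,Bur} in the following form. Let $R\ge1$ be an integer, let $h:[0,1]^l\to\R^{l'}$ be smooth, with $l,l'\le d$, and fix a unit cube in $\R^{l'}$. Its preimage is covered by the images of at most $C_R(1+\sup\|D^Rh\|)^{l/R}$ maps $\theta:[0,1]^l\to[0,1]^l$ of class $C^R$, such that the derivatives of $h\circ\theta$ of orders $1,\dots,R$ are bounded by one. The constant $C_R$ depends only on $R$ and $d$. Enlarging it if necessary, put
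\[
\mathcal N(F)=C_R\big(1+\delta\sup\|DF\|\big)^d\Big(1+\max_{1\le i\le R}\delta^{i-1}\sup\|D^iF\|\Big)^{d/R}.
\]

\begin{lemma}\label{folds}
For $E\in\mathcal C_j$, with $C$ depending only on $d$, $R$ and $\delta$,
\[
\int_{E\cap\Phi_j^{-1}S_{M,a}}V(M\,D\Phi_j(x))\,dx\le C(1+\|M\|)^{d/R}\prod_{i\le j}\mathcal N(F_i).
\]
\end{lemma}

\begin{proof}
Points of $E$ visit prescribed cubes $Q_j,\dots,Q_1$ as the blocks are applied. At the cost of a constant factor we also prescribe the cube $Q_0$ containing $\Phi_j(x)$, and its lift in $[-1,2)^d$. We have $V(A)\le C\sum_I|(\wedge^{|I|}A)e_I|$, where $e_I$ runs over the coordinate multivectors with $|I|\le k$. The empty set contributes at most one to the integral. Fix $I$ with $|I|=l\ge1$, and a slice of $Q_j$ parallel to those coordinates.

Start with the affine chart of this slice. Suppose that, on some chart, the current position has a lift $\delta h$, where the derivatives of $h$ of orders $1,\dots,R$ are bounded by one. After the next block $F$, the rescaled position is $\delta^{-1}F(\delta h)$. Its $R$th derivative is at most $C_R\max_i\delta^{i-1}\sup\|D^iF\|$. Its image meets at most $C(1+\delta\sup\|DF\|)^d$ lifts of the next prescribed cube, and each is a unit cube in these coordinates. The reparametrisation lemma restores the derivative bounds using at most $\mathcal N(F)$ new charts.

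After all $j$ blocks, apply the lemma once more to $M\delta h-a$. The relevant part of the slice is then covered by at most $C(1+\|M\|)^{d/R}\prod\mathcal N(F_i)$ charts $\theta$ with $\|D(M\Phi_j\circ\theta)\|\le C$. By the area formula, each contributes at most a constant to the integral of $|(\wedge^l(MD\Phi_j))e_I|$ over the slice. Integrate over the slices and sum over $I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{apriori}]
Write $G=D\Phi_j(x)$. For each $x$ this has the law of $G_{jL}$. For $B=E\cap\Phi_j^{-1}S_{M,a}$, H\"older's inequality gives
\[
|B|^q\le\Big(\int_BV(MG)\,dx\Big)^n\int_BV(MG)^{-n}\,dx .
\]
Bound the first factor by Lemma \ref{folds}, and use $1+\|M\|\le C(1+\|G^{-1}\|)V(MG)$ inside the second. Then sum over $E$ and integrate over $a$. With $n'=n-nd/R$ we get
\[
\int\sum_{E\in\mathcal C_j}|E\cap\Phi_j^{-1}S_{M,a}|^q\,da\le C\prod_{i\le j}\mathcal M(F_i)\int_{\mathbb T^d}V(MG)^{-n'}dx,
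\]
where $\mathcal M(F)=\mathcal N(F)^n(1+\sup\|(DF)^{-1}\|)^{nd/R}$. If $R$ is large, then $n'>\max z_i$. By \eqref{omega}, integration over $M$ replaces $V(MG)^{-n'}$ by $C\phi_c(G)$.

Choose $p>1$ with $\Lambda(pc)<0$, and let $p'$ be its conjugate exponent. Since $\phi_c^p\le\phi_{pc}$, inequality \eqref{slabs} and Lemma \ref{tree} give
\begin{equation}\label{series}
\E\,\sigma(Y)^{-c}\le C\sum_{j\ge0}\Big(2^{dq}\,e^{L\Lambda(pc)/p}\,\|\mathcal M(F_1)\|_{L^{p'}}\Big)^j .
\end{equation}
By dominated convergence and submultiplicativity, the limit of $\|\mathcal M(F_1)\|_{L^{p'}}$ as $\delta\to0$ is at most $C_R^ne^{L\epsilon_R}$, where
\[
e^{\epsilon_R}=\Big\|\big[(1+\sup\|Df\|)(1+\sup\|(Df)^{-1}\|)\big]^{nd/R}\Big\|_{L^{p'}} .
\]
By (F1), $\epsilon_R\to0$ as $R\to\infty$. First choose $R$ so that also $\epsilon_R+\Lambda(pc)/p<0$. Then choose $L$ large, and finally $\delta$ small. The series \eqref{series} converges.
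\end{proof}

\subsection{White-in-time velocity fields}\label{white}

Let $\mathcal U_t(x)$ be a centred Gaussian vector field on the torus with covariance
\[
\E\,\mathcal U_t(x)\mathcal U_s(y)^\top=\min(t,s)\sum_{p\in2\pi\mathbb Z^d}K(p)e^{\ii p\cdot(x-y)} .
\]
Here $K(p)=K(-p)$ is real, symmetric and non-negative, and decays faster than every power of $|p|$. Suppose also that, for some $\epsilon>0$ and $0<a<1$,
\begin{equation}\label{spectrum}
K(p)\ge\epsilon\,e^{-|p|^a}I\qquad(p\ne0).
\end{equation}

\begin{proposition}
The time-one map $f$ of the flow $dx=\mathcal U(\circ\,dt,x)$ satisfies (F1) and (F2), and $Df(0)$ satisfies (H1).
\end{proposition}

\begin{proof}
Condition (F1) follows from the standard moment estimates for smooth stochastic flows \cite{Kun}. The derivative along a trajectory is an invariant diffusion on the matrices of positive determinant. It is elliptic, because $\sum_p(Ap)^\top K(p)Ap>0$ for every matrix $A\ne0$. It therefore has a positive density, which gives (H1).

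For (F2), take $a<a'<1$ and a Gevrey function $\vartheta$ supported in $|x|<\delta/2$, with mean zero, $\vartheta(0)\ne0$, and Fourier coefficients $O(e^{-|p|^{a'}})$. By \eqref{spectrum}, constant vectors multiplied by $\vartheta$ lie in the Cameron--Martin space. Let $b_1,\dots,b_d$ be an orthonormal basis of these fields. Then $\mathcal U_t=\mathcal U'_t+\sum b_iW^i_t$, with standard Brownian motions $W^i$ independent of $\mathcal U'$.

Let $h_t$ be the flow of $\mathcal U'$. Fix a large $R$ and a small $\eta<\delta/2$. Let $\tau$ be the first time that $\|h_t-\mathrm{id}\|_{C^R}$ reaches $\eta$, or $1$ if that is smaller. The estimates $\E\sup_{s\le t}\|h_s-\mathrm{id}\|_{C^R}^p\le Ct^{p/2}$ show that $1/\tau$ has all moments. Up to time $\tau$ the full flow is $h_t\circ y_t$, where
\[
dy_t=\sum_i\big((Dh_t)^{-1}\,b_i\circ h_t\big)(y_t)\circ dW_t^i .
\]
These fields vanish for $|x|\ge\delta$, so $y_t$ fixes such points.

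Condition on $\mathcal U'$. The coefficients then have deterministic bounds in $C^{R-1}$, and are uniformly elliptic in a fixed neighbourhood of $0$. The time taken for $(y_t(0),Dy_t(0))$ to leave a small neighbourhood of $(0,I)$ has negative moments of all orders. Restricting the Malliavin covariance of $y_\tau(0)$ to earlier times shows that its inverse has $L^p$ norms $O(1/\tau)$. Malliavin integration by parts \cite{Nua} bounds the conditional density of $y_\tau(0)$ by $C\tau^{-C}$.

Let $\tilde f$ be the full flow from time $\tau$ to time $1$. Given $\mathcal U'$, it is independent of $y_\tau$. The pair $(\mathcal U',\tilde f)$ determines $f$ on $|x|\ge\delta$. Given this pair, $f(0)=\tilde f(h_\tau(y_\tau(0)))$ has density at most $C\tau^{-C}\sup|\det D\tilde f|^{-1}$. This variable has all moments, by the strong Markov property and the flow estimates. Hence (F2) holds.
\end{proof}

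For the model of \cite{WG}, take $d=2$ and $K(p)=S(p)(p^\perp p^{\perp\top}+\beta^2pp^\top)$ with $0<\beta<1$. Choose weights $S(p)$ which meet the conditions above, have the symmetries of the square, and satisfy $\sum S(p)p_1^4=3$ and $\sum S(p)p_1^2p_2^2=1$. The velocity gradient then has the statistics used in \cite{WG}. By It\^o's formula $(\ln t_1,\ln t_2)$ is a Brownian motion with drift, and
\[
\Lambda(c)=-(1-\beta^2)c_1+(1+3\beta^2)c_2+\tfrac12(1+3\beta^2)(c_1^2+c_2^2)-(1-\beta^2)c_1c_2 .
\]
Solving $\Lambda(\bar c(b))=0$ gives
\[
(\alpha,\mu)=\begin{cases}
\Big(\dfrac{2(1-\beta^2)}{1+3\beta^2},\ 0\Big)&\beta^2>1/5,\\[2ex]
\big(1,\ -\tfrac12\big)&\beta^2=1/5,\\[1ex]
\Big(\sqrt{\dfrac{1+3\beta^2}{2\beta^2}}-1,\ -\dfrac32\Big)&\beta^2<1/5 .
\end{cases}
\]
Theorem \ref{T1}, with the norm inspected at integer times, confirms the two phases found in \cite{WG} and supplies the value at the transition. Theorem \ref{T2} shows that both phases occur in the nonlinear flow.

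\section{The shape of a contracted constellation}\label{shapesec}

We complete the proof of Theorem \ref{T4}, and hence of Theorem \ref{T3}. Suppose that $\alpha$ is not critical. By \eqref{Xi} and the definition of $\hat\psi$, the coefficient $a_\psi$ is a fixed positive multiple of
\[
\int\psi(H)\,\Xi_k(H^{1/2})\,(\det H)^{\alpha/(2k)-(k+1)/2}\,dH .
\]
Thus \eqref{main}, for compactly supported $\psi$, shows that the law of $D^2/r^2$ divided by $r^\alpha T^\mu$ converges vaguely to the eigenvalue measure in this integral. The same formula for $\psi=e^{-\tr H}$ shows that no mass is lost after weighting by $e^{-\tr H}$. The weighted measures therefore converge weakly, and we may restrict to $\tr H\le1$. Writing the eigenvalues of $H$ as $y_i^2$ gives the density \eqref{shape}. Finally, \eqref{flat} shows that $\sigma_{k+1}/r\to0$, and that conditioning on $\|D\|\le r$ or on $\|Y\|\le r$ gives the same limit.\qed

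When $k=2$, the limiting density of $x=\ln(\sigma_1/\sigma_2)$ is proportional to
\[
P_{-1/2}(\cosh x)\,\sinh x\,(\cosh x)^{-\alpha/2},\qquad x>0,
\]
where $P_{-1/2}$ is the Legendre function. It vanishes linearly at zero, as predicted in \cite{WG}. Its tail is of order $x\,e^{-(\alpha-1)x/2}$, which has a factor $x$ not present in the approximation given there.

\section{Conclusions}

Under (H1)--(H3), the power-law exponent of the contraction process fixes its logarithmic exponent. A rare contraction keeps $k$ singular values comparable, and the logarithm is the cost of doing so. The integer $k$ increases when $\alpha$ passes a triangular number, until it reaches $d$. Away from these transitions, and under (F1) and (F2), the same exponents and the same law \eqref{shape} describe constellations of more than $b+1$ points on the random attractor. The nonlinear dynamics affects only the constant.

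The results concern distribution functions, and we have not proved pointwise asymptotics for densities. They do not cover matrices without a density, or matrices whose inverses have only some moments, such as those with independent Gaussian entries. For nonlinear flows, the critical values of $\alpha$ and constellations with $n\le b$ remain to be treated.

\end{document}
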